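# Deterministic space dilation methods with convex-combination directions and exact line search need κ/ln κ iterations, already in dimension O(ln³ κ)

Claude

*Autonomous unpublished manuscript*

We study descent methods that apply space dilation to a single stored vector, so that each direction is a convex combination of the preceding direction and the new gradient. For exact line searches and smooth strongly convex functions with condition number $\kappa$, the best deterministic choice of the coefficients is shown to halve the error in $\Theta(\kappa/\ln\kappa)$ iterations in the worst case. The lower bound holds for every such choice, already in dimension $O(\ln^3\kappa)$, where Shor's ellipsoid method, which stores the dilation matrix, needs $O(\ln^7\kappa)$ iterations. It covers all deterministic conjugate gradient methods with nonnegative parameters and exact line search.

## 1. Introduction

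We consider the problem

$$f^*=\min_{x\in R^n}f(x). \tag{1}$$

Except in the final corollary, $f$ belongs to the class $\mathcal F(\mu,L)$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We put $\kappa=L/\mu$.

Shor accelerated the subgradient method by means of the operators

$$R_\alpha(\xi)x=x+(\alpha-1)\xi\xi^Tx,\qquad \|\xi\|=1,$$

whose product is kept in a matrix [15], [16]. One method of this kind, the ellipsoid method [11], [15], halves the error in (1) with $O(n^2\ln\kappa)$ gradients.

Pham Trong Quat [13] dispensed with the matrix. He applies the dilation to one vector, and his Lemma 4 shows that the new direction is a convex combination of the old direction and the new subgradient. The same is true of the two-vector form of Wolfe's method [18]. Up to scaling, it is also true of every conjugate gradient method with nonnegative parameter, such as those of [2], [5], [6]. We ask how much of Shor's acceleration such methods can retain if their coefficients are chosen in the best possible way.

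Steepest descent needs of order $\kappa$ iterations to halve the error [4], while Nesterov's method [12] needs of order $\sqrt\kappa$. Slow behaviour of the Fletcher–Reeves and Polak–Ribière formulas was exhibited by Nemirovski and Yudin [11] and by Das Gupta, Freund, Sun and Taylor [3]. Karimi and Vavasis [8] obtain acceleration by inserting steps of another type.

Kuruzov, Dorofeev and Gasnikov [9] prove an asymptotic lower bound of order $\kappa$, in fixed dimension, for exact minimization over the plane of the gradient and the last step, and for other memories fixed in advance. The heavy-ball method is known not to be accelerated when its parameters are constant [7] or predetermined [10]. These lower bounds concern particular ways of forming the step. They do not exclude a successful adaptive formula.

We treat all deterministic choices of the convex combination at once, under exact line search. The worst-case number of iterations needed to halve the error turns out to be of exact order $\kappa/\ln\kappa$ whenever $n\ge C\ln^3\kappa$. A logarithmic gain over steepest descent is therefore possible, and no larger gain is.

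The lower bound is not caused by lack of information. For $n$ of order $\ln^3\kappa$ the methods need $\exp(cn^{1/3})$ iterations on functions for which the ellipsoid method needs a number polynomial in $n$. We do not treat negative parameters, randomized rules, or inexact line searches such as the one in [13].

Section 2 defines the class of methods and one member of it, which is analysed in Section 3. Section 4 constructs a sequence of directions. Section 5 uses it to build the example that gives the lower bound.

## 2. Algorithm

Write $g_k=\nabla f(x_k)$. The methods under study have the form

$$s_0=g_0,\qquad s_k=(1-\lambda_k)s_{k-1}+\lambda_kg_k,\qquad 0<\lambda_k\le1, \tag{2}$$

where $x_{k+1}$ minimizes $f$ on the line $x_k-\tau s_k$. A *rule* is any deterministic function that computes $\lambda_k$ from the points, values and gradients at $x_0,\dots,x_k$. It may also use $n,\mu,L$ and a bound $\Delta\ge f(x_0)-f^*$.

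The line search gives $g_k\perp s_{k-1}$. If $\xi$ is the unit vector along $g_k-s_{k-1}$, then $R_\alpha(\xi)s_{k-1}$ is the vector (2) with

$$\lambda_k=(1-\alpha)\|s_{k-1}\|^2/(\|s_{k-1}\|^2+\|g_k\|^2).$$

The vector $R_\alpha(\xi)g_k$, $0\le\alpha<1$, also has the form (2). These are the two updates of [13]. Up to a positive factor, (2) is the general conjugate gradient direction with nonnegative parameter, and $\lambda_k=1$ is a restart.

In terms of $d_k=s_k/\|s_k\|$, a rule chooses an angle in

$$d_k=\cos\varphi_k\,d_{k-1}+\sin\varphi_k\,g_k/\|g_k\|,\qquad 0<\varphi_k\le\pi/2. \tag{3}$$

We now give a particular rule. It follows an auxiliary point, as geometric descent does [1], moves that point by Polyak steps [14], and restarts when the gradient is large. For $\kappa\ge3$ put

$$p=\lceil\kappa/\ln\kappa\rceil,\qquad h=1+\tfrac12+\dots+\tfrac1p,\qquad T=\lceil34\kappa/\ln\kappa\rceil .$$

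STEP 0: Set $E=\Delta$ and $k=b=j=0$.

STEP 1: Stop if $g_k=0$. Increase $j$ by 1. If $\|g_k\|^2\ge j\mu Eh/16$, make a *reset*: set $b=j=0$.

STEP 2: Set $z=b\,d_{k-1}+Eg_k/(2\|g_k\|^2)$ and $d_k=z/\|z\|$.

STEP 3: Find the minimizer $x_{k+1}=x_k-\tau_kd_k$ along this line, and set $b=\max\{\|z\|-\tau_k,0\}$.

STEP 4: Increase $k$ by 1. If $T$ divides $k$, halve $E$ and set $b=j=0$. Go to Step 1.

## 3. Convergence of the algorithm

THEOREM 1. *If $f\in\mathcal F(\mu,L)$, $\kappa\ge3$ and $f(x_0)-f^*\le\Delta$, then the above algorithm satisfies $f(x_k)-f^*\le2^{-\lfloor k/T\rfloor}\Delta$.*

Proof. Suppose that the error is at most $E$ at the beginning of a group of $T$ iterations and still exceeds $E/2$ at its end. Then $\langle g_k,x_k-x^*\rangle\ge E/2$ throughout the group, where $x^*$ is the minimizer.

We claim that $b\langle d_{k-1},x_k-x^*\rangle\ge b^2$. This is trivial for $b=0$. If it holds at iteration $k$, then

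$$\langle z,x_k-x^*\rangle\ge b^2+E^2/(4\|g_k\|^2)=\|z\|^2 .$$

Hence $\langle d_k,x_k-x^*\rangle\ge\|z\|$, and the claim holds at iteration $k+1$. Moreover,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|z\|^2+(\|z\|-\tau_k)^2,\qquad \tau_k^2\le\tfrac2\mu\big(f(x_k)-f(x_{k+1})\big).$$

Therefore the quantity

$$V=\|x_k-x^*\|^2-b^2+2(f(x_k)-f^*)/\mu\in[0,4E/\mu]$$

decreases by at least $E^2/(4\|g_k\|^2)$ in every iteration without a reset. If the test in Step 1 failed for $j=1,\dots,p$, the total decrease would exceed $4E/\mu$. Thus fewer than $p$ iterations follow the last reset.

A reset made with counter $j$ gives a steepest descent step, which lowers $f$ by at least $jEh/(32\kappa)$. So these counters sum to less than $16\kappa/h$. Since $h\ge\frac12\ln\kappa$, we obtain $T<16\kappa/h+p\le34\kappa/\ln\kappa$, a contradiction. ■

## 4. A sequence of directions

In this section angles $\theta_0,\theta_1,\dots\in(0,\pi/2+\omega]$ are given one at a time. We construct unit vectors in a Hilbert space with

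$$w_k\perp u_{k-1},\qquad u_k=\cos\theta_k\,u_{k-1}+\sin\theta_k\,w_k ,$$

where $w_k$ depends only on $\theta_0,\dots,\theta_{k-1}$. The aim is that the polygon with edges $-m_ku_k$, where

$$m_k=\delta\theta_k+\theta_k^2,$$

lie on a convex surface with outer normals $w_k$, whatever the angles are.

The number $\delta>0$ is small, and $\omega>0$ is small with respect to $\delta$. Positive constants $c,C$ are absolute, while $c_\delta,C_\delta$ may depend on $\delta$.

For the range $\min(i,j)\le k<\max(i,j)$, let $\Theta_{ij}$ be the sum of the $\theta_k$, let $m_{ij}$ be the sum of the $m_k$, and let $Q_{ij}$ be the sum of the products $\theta_k\theta_l$ with $k<l$. Put

$$P_{ij}=\sum_{k=i}^{j-1}m_k\langle w_i,u_k\rangle\quad(j>i),\qquad P_{ij}=-\sum_{k=j}^{i-1}m_k\langle w_i,u_k\rangle\quad(j<i).$$

Thus $P_{ij}$ is the depth of the $j$-th vertex below the hyperplane at the $i$-th vertex.

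Fix a smooth nondecreasing function $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[\frac12,\infty)$. On $[0,1]$ define

$$G(p)=c_*\big[\delta^{-1}\chi((p-1+\delta^2)/\delta^2)-2\delta\chi(1-2p)\big],$$

with $c_*>0$ chosen so that $\int G^2=1$. The function $G$ is nondecreasing, $\int G=0$, $\int|G|\le C\delta$ and $-C\delta\le G\le C/\delta$. Also $G\le-c\delta$ on $[0,\frac14]$, $G=0$ on $[\frac12,1-\delta^2]$, and $G\ge c/\delta$ on $[1-\delta^2/2,1]$.

Call step $k$ *large* if $\theta_k>\pi/4$. A *stage* runs from $b$ to $b'$, where $b$ is a large step or $-1$, and $b'$ is the next large step, if there is one. Within a stage the vectors are functions in $L^2(R)$. We start with $u_b=u_*>0$, where $u_*^2$ is the derivative of $1/(1+e^{-z})$, and put

$$F_k(z)=\int_{-\infty}^zu_k^2,\qquad w_{k+1}=G(F_k)u_k\qquad(b\le k<b'). \tag{4}$$

Then $\|w_{k+1}\|=1$ and $w_{k+1}\perp u_k$. Write $w_*$ for the function $w_{b+1}$.

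Each stage is placed by a linear isometry $J$ in a direct sum of copies of $L^2(R)$. Let $I$ be the inclusion of a new copy. For the first stage $J=I$. For a later stage, the orthonormal vectors

$$U=u_b,\qquad W=\cos\theta_b\,w_b-\sin\theta_b\,u_{b-1}$$

are already defined. We set

$$Ju_*=U,\qquad Jw_*=\omega W+\sqrt{1-\omega^2}\,Iw_*,$$

and $J=I$ on the orthogonal complement of $u_*,w_*$. Within a stage we identify functions with their images.

LEMMA 1. *Within a stage, for $b\le j\le k<b'$ and $b<i\le b'$, the following hold.*

(a) $0<\langle u_j,u_k\rangle\le2\exp(-c\,m_{j+1,k+1})$ *and* $\|u_j-u_k\|^2\le Cm_{j+1,k+1}$.

(b) $\langle w_i,u_k\rangle\ge0$ *if $k\ge i$, and* $-C\delta\langle u_{i-1},u_k\rangle\le\langle w_i,u_k\rangle\le0$ *if $k<i$.*

(c) $\|w_{k+1}-w_k\|\le C\theta_k/\delta$ *for $k\ge0$.*

(d) $P_{il}\ge c_\delta\min(1,\Theta_{il})^2$ *for $i<l\le b'$, and* $P_{il}\ge c_\delta\min(1,Q_{il})$ *for $\max(b,0)\le l<i$.*

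(e) $\langle w_i,w_{b'}\rangle\ge-C\delta^{1/3}P_{ib'}$, *where $P_{b'b'}=0$.*

Proof. For $b<k<b'$ the ratio $u_k/u_{k-1}=\cos\theta_k+\sin\theta_k\,G(F_{k-1})$ is positive and nondecreasing in $z$. Hence $u_k/u_{i-1}$ is nondecreasing for $k\ge i$ and nonincreasing for $k<i$. Under the probability density $u_{i-1}^2$, the function $G(F_{i-1})$ is nondecreasing and has mean zero. Chebyshev's inequality for monotone functions gives the signs in (b). The remaining bound in (b) follows from $G\ge-C\delta$.

(a) We have $F_k=\int_0^{F_{k-1}}e(p)\,dp$, where $e=(\cos\theta_k+\sin\theta_kG)^2$ is nondecreasing with mean 1. Its mean on $[0,\frac12]$ is at most $1-cm_k$, and $\int|e-1|\le Cm_k$. With $\vartheta_k=\ln(F_k/(1-F_k))$ it follows that

$$\vartheta_k\le\vartheta_{k-1}-cm_k,\qquad 0\le F_{k-1}-F_k\le Cm_k. \tag{5}$$

So there is a point $z$ at which both $1-F_j$ and $F_k$ are at most $\exp(-c\,m_{j+1,k+1}/2)$. Splitting the integral of $u_ju_k$ at $z$ and using the Schwarz inequality gives the first claim. The second follows from $\langle u_j,u_l\rangle\ge\langle u_j,u_{l-1}\rangle-Cm_l$ for $l>j$, which is a consequence of (b).

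(c) This is trivial if $\theta_k\ge\delta$. Otherwise write

$$w_{k+1}-w_k=(G(F_k)-G(F_{k-1}))u_k+G(F_{k-1})(u_k-u_{k-1}).$$

The second term has norm at most $C\theta_k/\delta$. In the first, $|F_k-F_{k-1}|\le C\delta\theta_k\le C\delta^2$. Further, $|G'|\le C\delta^{-3}$ on an interval of length $\delta^2$ and $|G'|\le C\delta$ elsewhere. This gives the same bound for the first term.

(d) By (c) there is an absolute $c_0>0$ such that

$$\langle w_i,w_k\rangle\ge\tfrac12\quad\text{whenever }\Theta_{ik}\le c_0\delta. \tag{6}$$

The numbers $\xi_k=\langle w_i,u_k\rangle$ satisfy $\xi_{i-1}=0$ and

$$\xi_k=\cos\theta_k\,\xi_{k-1}+\sin\theta_k\langle w_i,w_k\rangle. \tag{7}$$

Thus $\xi_k\ge c\Theta_{i,k+1}$ as long as $\Theta_{ik}\le c_0\delta$ and $k<b'$. Together with (b), this proves the first inequality.

For the second, let $k<i$ and $d=\Theta_{k+1,i}\le2$, and put $v=u_k/u_{i-1}$. On the set $F_k\le\frac12$ we have $v\ge1$. On the set $F_{i-1}\ge1-\delta^2/2$ we have $v\le1/(1+d)$. Since $F_{i-1}\ge cF_k$, the integral of $|G(F_{i-1})|u_{i-1}^2$ over each of these sets is at least $c\delta$. If $v_0$ is the value of $v$ where $F_{i-1}=\frac12$, then

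$$-\langle w_i,u_k\rangle=\int|G(F_{i-1})|\,|v-v_0|\,u_{i-1}^2\ge c\delta d .$$

Multiply by $m_k$ and sum. If some $k$ in the range has $d>2$, then the indices after the last such $k$ already contribute at least $c_\delta$, because their angles are at most $\pi/4$ and sum to more than 2.

(e) The product $w_iw_k$, $k\ge i$, can be negative only where $F_{i-1}>1-\delta^2$ and $F_{k-1}<\frac12$. By (5) there is an absolute $c_1>0$ such that this set is empty when $m_{ik}\le c_1$. So we may assume that $m_{ib'}>c_1$. With $\xi=\xi_{b'-1}$ we have

$$\langle w_i,w_{b'}\rangle\ge-C\delta\int w_i^+u_{b'-1}\ge-C\delta(\xi+\delta).$$

It remains to show that $P_{ib'}\ge c(\delta+\xi^3)$, since $\delta(\xi+\delta)\le2\delta^{1/3}(\delta+\xi^3)$.

By (6), (7) and the sign just noted, $\xi_k\ge c\delta$ whenever $\Theta_{i,k+1}>c_0\delta$ and $m_{ik}\le c_1$. These indices have total weight $\sum m_k\ge c_1-C\delta^2$. Hence $P_{ib'}\ge c\delta$.

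By (a), $\xi_k\ge\xi/2$ whenever $m_{k+1,b'}\le c\xi^2$. Since $\xi_{i-1}=0$, these indices are at least $i$ and have total weight at least $c\xi^2$. Hence $P_{ib'}\ge c\xi^3$. ■

LEMMA 2. *For suitable $\delta$ and $\omega$ there is $c_2>0$ such that, for all sequences of angles and all indices,*

$$|\langle u_i,u_k\rangle|+|\langle w_i,u_k\rangle|\le c_2^{-1}\exp(-c_2\Theta_{ik}), \tag{8}$$

$$P_{ij}\ge c_2\min(1,\Theta_{ij})^2\quad(j>i),\qquad P_{ij}\ge c_2\min(1,Q_{ij})\quad(j<i). \tag{9}$$

Proof. Consider a stage beginning at a large step $b$. Call a vector $p$ *old* if it lies in the copies of $L^2(R)$ used by earlier stages. Then

$$J^*p=\big(\langle p,U\rangle+\omega\langle p,W\rangle G(F_b)\big)u_*. \tag{10}$$

Put $[p]=|\langle p,U\rangle|+\sqrt\omega\,|\langle p,W\rangle|$, and let primes refer to the next stage. With $\rho=\langle u_b,u_{b'-1}\rangle$, Lemma 1(b) gives

$$-C\delta\rho\le\langle U,U'\rangle\le\tfrac34\rho. \tag{11}$$

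The other inner products of $u_*,w_*$ with the functions representing $U',W'$ are at most $C_\delta\rho$ in modulus. Therefore $[p]'\le0.8\rho[p]$. Within the stage, (10) gives $|\langle p,u_k\rangle|\le2[p]\langle u_b,u_k\rangle$. Using Lemma 1(a), we obtain for all $k\ge b$

$$|\langle p,u_k\rangle|\le C[p]\exp(-c\,m_{b+1,k+1}). \tag{12}$$

The same holds for $w_{k+1}$ in place of $u_k$, with $C_\delta$ in place of $C$.

For vectors of the preceding stage, $[u_j]\le C\langle u_j,u_{b-1}\rangle$ and $[w_j]\le C_\delta\langle u_{j-1},u_{b-1}\rangle$. With Lemma 1(a) this proves (8). It also shows that, with an absolute constant,

$$\sum_km_k|\langle u_j,u_k\rangle|\le C\quad\text{for every } j. \tag{13}$$

Within one stage, (9) is Lemma 1(d). Two cases remain.

FIRST CASE: $i\le b<j$, where $b$ is the first large step not before $i$. Put $S=\sum_{k=b}^{j-1}m_k\langle U,u_k\rangle$. Applying (12) to $p-\langle p,U\rangle U$, we get for every old unit vector $p$

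$$\sum_{k=b}^{j-1}m_k\langle p,u_k\rangle=\langle p,U\rangle S+O(\sqrt\omega). \tag{14}$$

We claim that $\frac12\le S\le C$. The upper bound is (13). For the lower bound, note that $m_b>0.6$ and that the terms with $k<b'$ are positive. If $j>b'$, the other terms sum to $\langle U,U'\rangle S'+O(\sqrt\omega)$. By (11) and induction on the number of large steps between $b$ and $j$, this is at least $-C\delta-C\sqrt\omega$. The claim follows.

Now $P_{ij}=P_{ib}+\xi_bS+O(\sqrt\omega)$, where $\xi_b=\langle w_i,U\rangle$. If $\Theta_{ib}\le c_0\delta$, then $\xi_b\ge\frac14$ by (6) and (7). Otherwise $P_{ib}\ge c_\delta$, and Lemma 1(e) gives $\xi_b\ge-\omega-C\delta^{1/3}P_{ib}$. Choosing first $\delta$ and then $\omega$ small, we obtain $P_{ij}\ge c_\delta$ in both situations.

SECOND CASE: $j\le b<i$, where $b$ is the last large step before $i$. Put $p=\sum_{k=j}^bm_ku_k$. We show by induction on $b$ that

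$$\langle p,U\rangle\ge\tfrac12,\qquad c_\delta\min(1,\Theta_{jb})\le-\langle p,W\rangle\le C. \tag{15}$$

Let $p_0=p-m_bU$, and consider the function $J^*p_0$ of the preceding stage. It is a sum of terms $m_ku_k$ of that stage and, possibly, of one term (10). By the induction hypothesis, the bracket in that term is nonincreasing and at least $\frac14$. Thus $J^*p_0$ is $u_{b-1}$ times a nonnegative nonincreasing function.

Put $y=\langle p_0,u_{b-1}\rangle$. As in Lemma 1(b), we get $-C\delta y\le\langle p_0,w_b\rangle\le0$. By (13), $y\le C$. The second part of Lemma 1(a) gives $y\ge c\min(1,m_{jb})$. Consequently

$$\langle p,U\rangle\ge m_b-C\delta,\qquad -\langle p,W\rangle=y\sin\theta_b-\langle p_0,w_b\rangle\cos\theta_b\in[y/2,2y],$$

which proves (15).

Put $d=\Theta_{b+1,i}$. By (10),

$$P_{ij}=-\sum_{k=b+1}^{i-1}m_k\langle w_i,u_k\rangle-\langle p,U\rangle\langle w_i,u_b\rangle-\omega\langle p,W\rangle\langle w_i,w_{b+1}\rangle .$$

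By Lemma 1(b), (d) and (15), the first two terms together are at least $c_\delta\min(1,d)$. If $d\le c_0\delta$, the third is at least $c_\delta\omega\min(1,\Theta_{jb})$. Otherwise it is at least $-C\omega$ and is absorbed by the first two. Since $Q_{ij}\le\Theta_{ij}(d+\Theta_{jb})$, inequality (9) follows. ■

From now on $\delta$ and $\omega$ are fixed and count as absolute constants. The next lemma moves the construction to a space of small dimension.

LEMMA 3. *Let $0<\varepsilon_1\le\frac12$, $N\ge2$ and $n'\ge C\varepsilon_1^{-2}\ln(N/\varepsilon_1)$. There are a linear map $p\mapsto\bar p$ into $R^{n'}$ and a norm $\|\cdot\|_*\ge\|\cdot\|$ on a subspace, both independent of the angles, such that*

$$|\langle\bar p,\bar q\rangle-\langle p,q\rangle|\le\varepsilon_1\|p\|_*\|q\|_* \tag{16}$$

*and such that $u_k$, $w_k$ and $(w_{k+1}-w_k)/\theta_k$ have $*$-norm at most $C$ for $k\le N$.*

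Proof. Within a stage, $\vartheta_b(z)=z$ and $\vartheta_k=\Psi_k(\vartheta_{k-1})$. Here $\vartheta-\Psi_k(\vartheta)$ is the logarithm of the ratio of the means of $e$ on $[F,1]$ and on $[0,F]$, where $F=1/(1+e^{-\vartheta})$. As a function of $F\in[0,1]$, this logarithm has $C^2$-norm $O(\theta_k)$. Hence

$$|\Psi_k'-1|+|\Psi_k''|\le C\theta_ke^{-|\vartheta|}.$$

Also $\Psi_k'\ge c$, because $e$ is bounded above and away from zero.

By (5), $\sum_k\theta_k\exp(-|\vartheta_{k-1}(z)|)\le C$. The chain rule therefore gives $c\le\vartheta_k'\le C$ and $|\vartheta_k''|\le C$. Since $u_k^2=F_k(1-F_k)\vartheta_k'$, the function $v=u_k$ satisfies

$$|v(z)|+|v'(z)|\le C\exp(-c|z-z_0|)\quad\text{for some }|z_0|\le CN. \tag{17}$$

The same holds for $u_k$ multiplied by a function of $F_k$ with bounded $C^1$-norm. This covers $w_{k+1}$, the difference quotients at steps that are not large, and the functions representing $U'$ and $W'$.

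In each copy of $L^2(R)$ take the Haar basis built on unit intervals. In the first $N+3$ copies, *retain* the elements of level at most $l_0=C\ln(1/\varepsilon_1)$ supported in $|z|\le C(N+l_0)$. Their number is polynomial in $N/\varepsilon_1$. Define $\|p\|_*$ as the $\ell_1$-norm of all coefficients of $p$, plus $\varepsilon_1^{-1}$ times the $\ell_1$-norm of those not retained.

A coefficient of level $l$ is at most $C2^{-3l/2}$ times the local maximum of $|v'|$. So (17) implies $\|Iv\|_*\le C$, and hence

$$\|Jv\|_*\le C+|\langle v,u_*\rangle|\,\|U\|_*+\omega|\langle v,w_*\rangle|\,\|W\|_* .$$

By (11),

$$\|U'\|_*+\sqrt\omega\,\|W'\|_*\le C+0.8\,(\|U\|_*+\sqrt\omega\,\|W\|_*).$$

Thus these norms stay bounded, and the asserted bounds follow.

Map the retained elements to unit vectors of $R^{n'}$ with pairwise inner products at most $\varepsilon_1$ in modulus, and map the other elements to zero. Random sign vectors have this property with positive probability, by Hoeffding's inequality. Expanding $p$ and $q$ in the basis gives (16). ■

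## 5. Example

We answer the rule step by step, in the manner of a resisting oracle [11], and then interpolate the answers. We use the following theorem of Taylor, Hendrickx and Glineur [17, Theorem 4]. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of some $f\in\mathcal F(\mu,L)$ if and only if, for all $i,j$,

$$B_{ij}:=f_j-f_i-\langle g_i,x_j-x_i\rangle\ge\frac\mu2\|x_i-x_j\|^2+\frac{\|g_i-g_j-\mu(x_i-x_j)\|^2}{2(L-\mu)}. \tag{18}$$

The points have the form $(t,\bar y)\in R\times R^{n-1}$. Almost all of the initial error lies in the coordinate $t$. The component $y$ follows the polygon of Section 4, with a small radial correction that keeps it bounded. The part of the decrease in $\mu t^2/2$ that is not passed on to $f$ enlarges the gradient in $y$. This prevents the search direction from turning towards the $t$-axis.

Choose $K$, $1/\zeta$, $M$, $1/\varepsilon$, $L$, $1/\mu$ in this order, each sufficiently large with respect to the preceding ones. Only $\mu$ will vary. The constants $c,C$ and those in $O(\cdot)$ are independent of these choices. The constants $c',C'$ may depend on $K,\zeta,M$, and $c'',C''$ may also depend on $\varepsilon$. Put

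$$\iota=K/M,\qquad a_0=\varepsilon^{-4},\qquad \Lambda=\varepsilon^{-1}\ln(1/\mu),\qquad \varepsilon_1=\varepsilon/\Lambda .$$

Apply Lemma 3 with $N=\lceil1/\mu\rceil$ and $n'=n-1$. This is possible for $n\ge C''\ln^3(1/\mu)$.

STEP 0: Set $t_0=1/\mu$, $y_0=0$, $v_{-1}=0$, $d_{-1}=(0,\bar u_{-1}/\|\bar u_{-1}\|)$ and $k=0$.

STEP 1: Set

$$r_k=a_k\min(\Lambda,\sqrt{a_k}),\qquad Y_k=y_k/r_k,\qquad q_{k-1}=\bar u_{k-1}+v_{k-1}\bar y_k,$$

$$\zeta_k=\min\{1,\ \zeta+(\|Y_k\|^2-M^2)^+\},\qquad \gamma_k=\frac{\zeta_k}2\Big(\frac K{M^2r_k}-v_{k-1}\Big).$$

The $k$-th triple is

$$x_k=(t_k,\bar y_k),\qquad f_k=\tfrac\mu2t_k^2+a_k^2,\qquad g_k=(\mu t_k,h_k),\qquad h_k=a_k(\bar w_k+\gamma_k\bar y_k-\eta_kq_{k-1}),$$

where $\eta_k$ is determined by $\langle g_k,d_{k-1}\rangle=0$.

STEP 2: For $k\le3$ set $\varphi_k=\pi/2$. For $k>3$ take $\varphi_k$ from the rule, started at $x_3$. Define $d_k$ by (3), and let $A_k$ be its first coordinate. The second component of $d_{k-1}$ is a positive multiple of $q_{k-1}$. So that of $d_k$ is a positive multiple of

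$$\cos\theta_k\,q_{k-1}+\sin\theta_k(\bar w_k+\gamma_k\bar y_k)=\bar u_k+v_k\bar y_k,\qquad v_k=\cos\theta_k\,v_{k-1}+\sin\theta_k\,\gamma_k ,$$

for an angle $\theta_k\in(0,\pi)$. Pass this angle to the construction of Section 4.

STEP 3: Set

$$y_{k+1}=(y_k-r_km_ku_k)/(1+v_kr_km_k).$$

Then $\bar y_k-\bar y_{k+1}=r_km_kq_k$ and $\bar u_k+v_k\bar y_k=(1+v_kr_km_k)q_k$. Define $\tau_k>0$ and $t_{k+1}$ by $(t_{k+1},\bar y_{k+1})=x_k-\tau_kd_k$.

STEP 4: Set

$$H_k=\tfrac\mu2(t_k^2-t_{k+1}^2),\qquad D_k=\min\big\{\varepsilon a_k^2\varphi_k\min(1,\varphi_kr_k/a_k),\ a_k^2+H_k-a_0^2\big\},$$

and $a_{k+1}^2=a_k^2+H_k-D_k$, so that $f_{k+1}=f_k-D_k$. Increase $k$ by 1 and go to Step 1.

Write $\sigma_k=v_kr_{k+1}M^2/K$. The next lemma shows, in particular, that the process is well defined.

LEMMA 4. *For $k\le c''/(\mu\Lambda)$ we have*

$$d_k=(0,\bar u_k)+O(\iota),\quad g_k/a_k=(0,\bar w_k)+O(\iota),\quad \theta_k=\varphi_k(1+O(\iota)),\quad \tau_k=r_km_k(1+O(\iota)), \tag{19}$$

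$$t_k\ge0.9\,t_0,\qquad a_0\le a_k\le\mu^{-1/2},\qquad 0\le A_k\le C\sqrt\varepsilon, \tag{20}$$

$$|\ln(r_{k+1}/r_k)|\le C\varepsilon\theta_k,\qquad c''a_k^2\theta_k^2\le D_k\le C\varepsilon a_kr_k\theta_k^2, \tag{21}$$

$$-C\iota\le\sigma_k\le1+\iota,\qquad \|Y_k\|^2\le M^2+CK,\qquad \|Y_k\|_*\le C'. \tag{22}$$

Proof. We use induction. Suppose the bounds hold for all quantities defined before $g_k$. In deriving (19) we use only their weak forms $A_{k-1}\le\iota$, $|\sigma_{k-1}|\le2$ and $\|\bar y_k\|\le2Mr_k$, so the constants do not accumulate.

The vectors $\gamma_k\bar y_k$ and $v_{k-1}\bar y_k$ are $O(\iota)$. By (16), $\eta_k=O(\iota)$. Comparison of coefficients in Step 2 gives

$$\cot\theta_k=(1+O(\iota))\cot\varphi_k+O(\iota).$$

In particular $\theta_k\le\pi/2+\omega$. Also $|v_k|r_k\le CK/M^2$ and $A_k\le A_{k-1}+2/a_0$. This proves (19).

*The scalar quantities.* We have

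$$A_k=\cos\varphi_k\,A_{k-1}+\sin\varphi_k\,\mu t_k/\|g_k\|\ge c\varphi_k/a_k . \tag{23}$$

Since $0\le t_k-t_{k+1}\le C\Lambda\mu^{-1/2}$, both $\mu t_k$ and $\mu t_{k+1}$ lie in $[\frac12,1]$. Hence

$$cA_kr_k\varphi_k\le H_k\le CA_kr_k\varphi_k. \tag{24}$$

As $r_k\le\varepsilon^2a_k^2$, it follows that $|a_{k+1}^2-a_k^2|\le2\varepsilon a_k^2\varphi_k$.

If the minimum defining $D_k$ is attained at its second entry, then $a_k\le2a_0$ and $D_k\ge H_k\ge c\varphi_k^2$. Otherwise $D_k\ge\varepsilon a_k^2\varphi_k^2/2$. This proves (21). Moreover, $a_0^2\le a_{k+1}^2\le f_0\le1/\mu$.

To bound $A_k$, put

$$\Phi(a)=\int_{a_0}^a\frac{2\,ds}{s\min(\Lambda,\sqrt s)} .$$

Then $0\le\Phi\le2\varepsilon$ on $[a_0,\mu^{-1/2}]$. This is where $\Lambda$ must be of order $\ln(1/\mu)$. We have

$$\Phi(a_{k+1})-\Phi(a_k)=(1+O(\varepsilon))(H_k-D_k)/(a_kr_k).$$

From (21), (23) and (24),

$$A_k^2-\cos^2\varphi_k\,A_{k-1}^2\le\frac{CH_k}{a_kr_k}\le C_1\big(\Phi(a_{k+1})-\Phi(a_k)\big)+C_2\varepsilon\sin^2\varphi_k .$$

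So $E_k=A_{k-1}^2-C_1\Phi(a_k)$ satisfies $E_{k+1}\le\cos^2\varphi_k\,E_k+C_2\varepsilon\sin^2\varphi_k$. Since $E_0=0$, we get $E_{k+1}\le C_2\varepsilon$, and therefore $A_k\le C\sqrt\varepsilon$.

Next we show that

$$H_k\le D_k/2+C''\Lambda. \tag{25}$$

If $D_k$ equals its second entry, then $H_k\le C''$. If it equals the first and $H_k>D_k/2$, then $Cr_k\ge\varepsilon a_k^2\min(1,\varphi_kr_k/a_k)$. The last minimum cannot equal 1, because $r_k\le\varepsilon^2a_k^2$. Hence $\varphi_k\le C/(\varepsilon a_k)$ and $H_k\le C\Lambda/\varepsilon$, which proves (25).

Since $a_{k+1}\ge a_0$, we have $\sum_{l\le k}D_l\le\sum_{l\le k}H_l$. Summing (25) gives

$$\tfrac\mu2(t_0^2-t_{k+1}^2)\le2C''\Lambda(k+1).$$

This completes the proof of (20).

*The radial correction.* By definition,

$$\sigma_k=\frac{r_{k+1}}{r_k}\Big[\cos\theta_k\,\sigma_{k-1}+\frac{\zeta_k}2\sin\theta_k\,(1-\sigma_{k-1})\Big]. \tag{26}$$

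This expression is affine in $\sigma_{k-1}$. We have $\cos\theta_k\ge-O(\iota)$, and $\varepsilon$ is small with respect to $\zeta\iota$. Substituting the two endpoints shows that the interval for $\sigma$ in (22) is preserved.

We claim that if $\zeta_l\ge\zeta'\ge\zeta$ for $i\le l<j$, then

$$\sum_{l=i}^{j-1}m_l\sigma_l\ge c\zeta'\Theta_{ij}-C. \tag{27}$$

It is enough to show that every block of consecutive steps with total angle in $[6,8]$ contributes at least $c\zeta'$. Consider the part of the block that follows the step at which its accumulated angle reaches 1.

If $\sigma_{l-1}>\frac34$ for some $l$ in this part, we use the inequality $\sigma_s\le\sigma_{s-1}+\theta_s$, valid for all $s$. It shows that $\sigma\ge\frac14$ on preceding steps of the block with total angle at least $\frac12$.

Otherwise (26) gives $\sigma_l\ge\zeta'(1-e^{-\Theta})/10-O(\iota)$ throughout this part, where $\Theta$ is its angle accumulated up to and including $l$. In both cases the remaining terms are at least $-C\iota m_l$. Since $\iota$ is small with respect to $\zeta$, (27) follows.

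Put $\Gamma_j=\prod_{l<j}(1+v_lr_lm_l)$ and $\rho_{lj}=\Gamma_lr_l/(\Gamma_jr_j)$. Then

$$Y_j=-\sum_{l<j}\rho_{lj}m_lu_l,\qquad \ln\rho_{lj}=-\frac K{M^2}\sum_{s=l}^{j-1}m_s\sigma_s+O(K^2M^{-4})\Theta_{lj}\quad(l<j). \tag{28}$$

The second formula also holds for $\ln(\Gamma_l/\Gamma_j)$. By (27),

$$|\ln\rho_{lj}|\le CKM^{-2}\Theta_{lj},\qquad \rho_{lj}\le\exp\big(KM^{-2}(C-c\zeta\Theta_{lj})\big)\quad(l<j), \tag{29}$$

and likewise for $\Gamma_l/\Gamma_j$. Hence $\|Y_j\|_*\le C'$.

By (8), $|\langle Y_l,u_l\rangle|\le C$, so

$$\|Y_{l+1}\|^2\le\rho_{l,l+1}^2(\|Y_l\|^2+C\theta_l).$$

If $\|Y_l\|^2\ge M^2+1$ for $i\le l<j$, then (27) applies with $\zeta'=1$. For large $K$ it yields

$$\ln(\|Y_j\|^2/\|Y_i\|^2)\le M^{-2}\big(C\Theta_{ij}-2K(c\Theta_{ij}-C)\big)\le CK/M^2 .$$

The first point of a maximal run of this kind has $\|Y_i\|^2\le M^2+CK$. This proves (22). ■

LEMMA 5. *The triples $(x_k,g_k,f_k)$ with $3\le k\le c''/(\mu\Lambda)$, together with $(0,0,0)$, satisfy* (18).

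Proof. FIRST CASE: $\Theta_{ij}\le4$. By (19),

$$d_k-d_{k-1}=(0,\bar u_k-\bar u_{k-1})+O(\iota\theta_k).$$

Sum these increments from $k=i-1$, where both $\langle g_i,d_k\rangle$ and $\langle w_i,u_k\rangle$ vanish. Using (16), we get

$$\langle g_i,d_k\rangle/a_i=\langle w_i,u_k\rangle+O(\iota\Theta_{i,k+1}),\qquad |\langle w_i,u_k\rangle|\le\Theta_{i,k+1}.$$

For $j>i$, relations (9), (19) and (21) now give

$$B_{ij}=\sum_{k=i}^{j-1}\big(\tau_k\langle g_i,d_k\rangle-D_k\big)\ge a_ir_i(c-C\iota-C\varepsilon)\Theta_{ij}^2 .$$

For $j<i$ they give

$$B_{ij}=\sum_{k=j}^{i-1}\big(D_k-\tau_k\langle g_i,d_k\rangle\big)\ge c''a_i^2\sum_{k=j}^{i-1}\theta_k^2+a_ir_i(c-C\iota)Q_{ij}.$$

Since $\sum\theta_k^2+2Q_{ij}=\Theta_{ij}^2$, we have $B_{ij}\ge c''a_i^2\Theta_{ij}^2$ in both situations.

The vector $h_k/a_k$ is a Lipschitz function of $\bar w_k$, $\bar u_{k-1}$, $\bar Y_k$, $\|Y_k\|^2$, $\sigma_{k-1}$, $d_{k-1}$ and $\mu t_k/a_k$. Each of these, and also $\ln a_k$, changes by at most $C'\theta_k$ in one step. So $\|h_{k+1}-h_k\|\le C'a_k\theta_k$. The right-hand side of (18) is therefore at most

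$$C'(\mu\Lambda^2+1/L)a_i^2\Theta_{ij}^2,$$

and (18) holds.

SECOND CASE: $\Theta_{ij}>4$. We also admit $j=0$ here, for which $y_0=0$ and $\Theta_{i0}>4$. Since $Q_{ij}\ge1$, both $P_{ij}$ and $P_{i0}$ are at least $c$. By (28),

$$y_j=-r_i\frac{\Gamma_i}{\Gamma_j}\sum_{l<j}\rho_{li}m_lu_l .$$

The correlations in (8) decay at a fixed rate, while the weights vary at the rate $O(K/M^2)$ by (29). Consequently $|\langle u_{i-1},y_j\rangle|\le Cr_i$ for every $j$, and

$$\frac{\langle w_i,y_i-y_j\rangle}{r_i}=O(K/M^2)+\begin{cases}P_{ij},&j<i,\\ (1-\Gamma_i/\Gamma_j)P_{i0}+(\Gamma_i/\Gamma_j)P_{ij},&j>i.\end{cases}$$

For $j>i$ we have $0<\Gamma_i/\Gamma_j\le1+CK/M^2$. Hence

$$\langle w_i,y_i-y_j\rangle\ge cr_i. \tag{30}$$

It remains to control the radial term. From (8), (22), (28) and (29),

$$|\langle Y_i,Y_j\rangle|\le\min\{M^2+CK,\ C'\exp(-c'\Theta_{ij})\}.$$

As $r_j/r_i\le\exp(C\varepsilon\Theta_{ij})$ and $\varepsilon$ is chosen after $M$, this gives

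$$|\langle y_i,y_j\rangle|\le(M^2+CK)r_i^2. \tag{31}$$

The vector $h_i/a_i$ is the image of

$$w_i-\eta_iu_{i-1}+\frac K{M^2r_i}\Big(\frac{\zeta_i}2(1-\sigma_{i-1})-\eta_i\sigma_{i-1}\Big)y_i .$$

Take the inner product with $y_i-y_j$. The terms containing $\eta_i$ contribute $O(K\iota)r_i$. If $\|Y_i\|\le M$, then $\zeta_i=\zeta$, and the term containing $\zeta_i$ contributes $O(K\zeta)r_i$. If $\|Y_i\|>M$, then (31) gives $\langle y_i,y_i-y_j\rangle\ge-CKr_i^2$. Since $1-\sigma_{i-1}\ge-\iota$, that term then contributes at least $-CK\iota r_i$.

Both $K\zeta$ and $K\iota$ are small. Thus (16) and (30) give

$$\langle h_i,\bar y_i-\bar y_j\rangle\ge ca_ir_i-C'\varepsilon_1a_i(\|y_i\|_*+\|y_j\|_*). \tag{32}$$

Now $\|y_j\|_*\le C'\Lambda a_j$, $\varepsilon_1\Lambda=\varepsilon$ and $r_i\ge\varepsilon^{-2}a_i$. Therefore

$$B_{ij}-\tfrac\mu2(t_i-t_j)^2=a_j^2-a_i^2+\langle h_i,\bar y_i-\bar y_j\rangle\ge\tfrac12(a_i^2+a_j^2).$$

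The rest of the right-hand side of (18) is at most $C'(\mu\Lambda^2+1/L)(a_i^2+a_j^2)$, so (18) holds.

Finally, regard the origin as a point with $t=a=0$ and $y=h=0$. If it has the index $j$, the same calculation applies, by (32) with $y_0=0$. If it has the index $i$, the left-hand side of the last display is $a_j^2$, which suffices. ■

THEOREM 2. *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $n\ge C\ln^3\kappa$, $x_0\in R^n$ and $\Delta>0$. For every deterministic rule there is $f\in\mathcal F(\mu,L)$ with $f(x_0)-f^*=\Delta$ on which method* (2), *with exact line search, satisfies*

$$f(x_k)-f^*>\Delta/2\qquad\text{for all }k\le c\,\kappa/\ln\kappa .$$

Proof. In the construction $L$ is an absolute constant and $\mu$ is any sufficiently small number, so every large $\kappa$ occurs. The point $x_3$ and the value $f_3$ are determined before the rule is consulted. By translating $x$ and rescaling $x$ and $f$, we may therefore take them to be the prescribed starting point and initial error, with the prescribed $\mu$ and $L$.

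By Lemma 5 and the interpolation theorem, the triples come from a function $f\in\mathcal F(\mu,L)$ whose minimum value 0 is attained at the origin. We have $x_{k+1}=x_k-\tau_kd_k$ and $g_{k+1}\perp d_k$. So $x_{k+1}$ is the unique minimizer on its line, and the method started at $x_3$ generates exactly these points. By (20),

$$f_k\ge0.81/(2\mu)>f_3/2\qquad\text{for }3\le k\le c''/(\mu\Lambda).$$

Since $1/(\mu\Lambda)$ is of order $\kappa/\ln\kappa$, the proof is complete. ■

Together, Theorems 1 and 2 determine the best worst-case halving time for $n\ge C\ln^3\kappa$. The factor $\ln(1/\epsilon)$ needed for a relative accuracy $\epsilon$ is established here only in the upper bound.

The example also applies to convex functions of any smoothness between Lipschitz continuity and a Lipschitz gradient.

COROLLARY. *Let $0\le\nu\le1$, $H,R>0$, $N\ge2$ and $n\ge C\ln^3N$. For every deterministic rule, which may depend on these numbers, there is a differentiable convex function with*

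$$\|\nabla f(x)-\nabla f(x')\|\le H\|x-x'\|^\nu,\qquad \|x_0-x^*\|\le R,$$

*on which method* (2), *with exact line search, satisfies*

$$f(x_N)-f^*\ge c\,HR^{1+\nu}(N\ln N)^{-(1+\nu)/2}.$$

*For $\nu=0$ the function is $H$-Lipschitz.*

Proof. Take $\kappa=CN\ln N$ with $C$ large. Put $\mu=L/\kappa$, $\Delta=\mu R^2/2$ and $\ell=2\sqrt{L\Delta}$, where $L$ is determined by $L^\nu(2\ell)^{1-\nu}=H$. Then $\Delta\ge cHR^{1+\nu}\kappa^{-(1+\nu)/2}$.

The function of Theorem 2 satisfies $\|x_0-x^*\|\le R$. Replace it by its infimal convolution with $\ell\|\cdot\|$. The new function is convex and $\ell$-Lipschitz, and its gradient is $L$-Lipschitz. Hence it satisfies the required Hölder condition.

The two functions agree near the minimizer and near all the iterates, since there $\|\nabla f\|\le\sqrt{2L\Delta}<\ell$. The iterates are therefore unchanged, and the error exceeds $\Delta/2$. ■
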